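# Almost Polynomial Bounds for the Hardness of Prototype Selection in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart [Har68] asked for a smallest subset of a learning sample from which the nearest neighbor rule recovers all the classes. For examples in the Euclidean plane the problem is NP-hard, but no known result excluded even a polynomial-time approximation scheme. We prove that it is hard to approximate within an almost polynomial ratio. Unless FPT = W[1], no polynomial-time algorithm achieves ratio $N^{1/(g(N)\log\log N)}$ on $N$ examples, however slowly the computable function $g$ grows to infinity. This holds with two classes, polynomially bounded integer coordinates, and any rule for breaking ties. The proof uses a self-improving reduction that preserves planarity, and does not need the PCP theorem.

## 1 Introduction

A nearest neighbor classifier stores its learning sample and consults it for every prediction. Keeping only a few well-chosen examples, called prototypes, saves space and time and yields generalization bounds [GKN14]. Hart [Har68] formulated the basic task: find as few prototypes as possible that classify the whole sample correctly. Many heuristics have followed (see for example [Ska94, WM97]).

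Nock and Sebban [NS00] asked whether efficient selection algorithms can have good worst-case guarantees. They studied notions of relevance based on information measures and on smallest consistent concepts, and proposed self-improving reductions as the way to large inapproximability ratios. We take up their question for the nearest neighbor rule itself, with only two real features. With one feature, the problem is solvable in polynomial time [BBC18, BCC+21].

So far, the strong inapproximability results have concerned metric spaces built for the purpose. Gottlieb, Kontorovich and Nisnevitch [GKN14] encode Label Cover in a finite metric, and obtain NP-hardness within $2^{\log^{1-o(1)}N}$ (see also [FM20]). In the plane, the lower bounds concern exact optimization. The problem is NP-hard with three classes [Wil91] and with two [KKR18]. It is W[1]-hard when parameterized by the optimum [BBC18, Chi22], and solvable in time $N^{O(\sqrt{\mathrm{opt}})}$ [BCC+21]. Many planar problems with this profile have approximation schemes. To our knowledge, no constant ratio larger than 1 had been ruled out here.

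We rule out every constant ratio, every polylogarithmic ratio, and even $N^{1/(\log\log N)^{1+\epsilon}}$, unless FPT = W[1] (Theorem 4). Under a separate hypothesis on the time needed for 3-SAT, we rule out $2^{\log^{1-\epsilon}N}$ (Theorem 5). Both hypotheses are stronger than P ≠ NP.

The difficulty is that Voronoi cells do not cross, so that a hard instance of Label Cover cannot simply be drawn. We create the gap inside the plane instead, in three steps.

1. We encode $k$-Clique on $n$ vertices as a planar constraint system with the small gap $1+\Omega(1/k^2)$. The system has polynomial size, but only $O(k^2\log n)$ of its variables, the *switches*, carry a cost.
2. We attach a copy of the system to each of its switches, and repeat. The gap is raised to a power, while each round multiplies the size only by the number of switches. For small $k$, about $\log n/\log\log n$ rounds fit in polynomial size.
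3. We realize the resulting system by points. Several nearby prototypes act on a distant example only through the closest one. This lets us enforce any binary relation that is closed under coordinatewise maximum.

Several ingredients have earlier sources. The grid in the first step is the tiling construction of Marx [Mar07]. Hashing to a few costly variables and creating gaps by codes appear in [Mar13, KLM19]. Amplification by substitution is used in [HJLT96, ABMP01], and max-closed relations come from [JC95]. Our alternating chains of points serve the same purpose as the weight gadgets of [GKN14].

From [NS00] we borrow the plan of a basic theorem followed by an amplification lemma, but none of the bounds. Their product argument treats the covering number as multiplicative, which fails in general: two of the 2-element subsets $c$ of $\{1,2,3\}$ are needed to cover it, yet the three sets $c\times c$ cover its square. The operation we use is exactly multiplicative.

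After a preliminary section, Section 3 carries out the first two steps. Section 4 gives the geometric construction and the consequences for prototype selection.

## 2 Preliminary

Logarithms are in base 2. A learning sample $LS$ is a set of $N$ distinct points of the Euclidean plane, each with a class, positive or negative. We study the following problem.

> **Name:** Min-NN-PS.
> **Instance:** a learning sample $LS$ with integer coordinates.
> **Solution:** a nonempty *consistent* subset $LS'\subseteq LS$: every example of $LS$ has the class of its nearest neighbor in $LS'$.
> **Measure:** $|LS'|$.

Call $LS'$ *strongly* consistent if all nearest prototypes of each example have its class, and *weakly* consistent if at least one does. Our upper bounds on the optimum use strongly consistent subsets, and our lower bounds hold for weakly consistent ones. The treatment of ties is therefore irrelevant.

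Our reductions start from Clique: given a graph $\Gamma$ with $n$ vertices and an integer $k$, decide whether $\Gamma$ has $k$ pairwise adjacent vertices. We always assume that $2\le k\le n$ and that $\Gamma$ has an edge. The hypothesis FPT ≠ W[1] is equivalent to the statement that Clique has no algorithm running in time $f(k)n^{O(1)}$ with $f$ computable [DF95].

We also need a standard result on graph drawing.

**Theorem 1.** [Val81, TT89] *A planar graph of maximum degree at most 4 can be drawn in polynomial time in an integer grid of polynomial size, as follows. Vertices are distinct grid points. Edges are grid paths whose interiors avoid the vertices and one another.*

A set of integer vectors is *max-closed* if it contains the coordinatewise maximum of any two of its members.

## 3 The Hardness of Approximating Switch Selection

The amplification takes place in an intermediate problem.

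> **Name:** Min-Switch.
> **Instance:** a connected planar graph whose vertices are variables. Each variable $x$ has a domain $D_x=\{0,1,\dots,M_x\}$. Each edge $xy$ has a max-closed relation $R_{xy}\subseteq D_x\times D_y$ containing $(0,0)$. One variable is the *root*, and $m\ge1$ other variables are the *switches*. The root and the switches have domain $\{0,1\}$.
> **Solution:** an assignment that satisfies every relation and gives the root value 1.
> **Measure:** the number of switches of value 1.

Domains and relations are listed explicitly, and the size $|I|$ of an instance $I$ is their total number of elements. All our instances have a solution, so that $\mathrm{opt}(I)\le m$.

The basic theorem gives a small gap with very few switches.

**Theorem 2.** *Given $(\Gamma,k)$, let $B=16k(k-1)\lceil\log n\rceil$. In time $n^{O(1)}$ one can build an instance $I$ of Min-Switch that has a solution and has $m=2B$ switches, such that:*

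- *if $\Gamma$ has a $k$-clique, then $\mathrm{opt}(I)\le B$;*
- *otherwise, $\mathrm{opt}(I)\ge\left(1+\frac1{8k^2}\right)B$.*

*Proof.* Put $\ell=8\lceil\log n\rceil$. Give each vertex $a$ of $\Gamma$ a word $c(a)\in\{0,1\}^\ell$, so that distinct words differ in at least $\ell/4$ positions. Greedy selection finds such words in time $n^{O(1)}$. Indeed, a Hamming ball of radius $\ell/4$ has at most $2^{H(1/4)\ell}\le2^{7\ell/8}$ elements, where $H$ is the binary entropy, and $2^{\ell/8}\ge n$.

*Cells.* Take a $k\times k$ grid of variables $x_{ij}$, called cells. An ordered pair $(a,a')$ of vertices of $\Gamma$ is *admissible* for $x_{ij}$ if $i=j$ and $a=a'$, or if $i\ne j$ and $aa'$ is an edge. Number the admissible pairs arbitrarily from 1. These numbers and 0 form the domain of $x_{ij}$.

Join the root to $x_{11}$. On this edge, and on each edge of the grid, put the relation "both values are zero or both are nonzero". It is max-closed and contains $(0,0)$.

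*Switches.* For each of the $2k(k-1)$ grid edges $e$, create $2\ell$ switches $s_{e,p,b}$, where $1\le p\le\ell$ and $b\in\{0,1\}$. Join each of them to both cells of $e$. This only adds paths of length two parallel to $e$, so the graph remains planar.

A nonzero value $(a,a')$ of a cell of $e$ *requests* $s_{e,p,b}$ in two cases:

- $e$ lies in a row and $c(a)_p=b$;
- $e$ lies in a column and $c(a')_p=b$.

The value 0 requests nothing. The relation between the cell and the switch consists of the pairs $(\alpha,\sigma)$ such that $\sigma=1$ whenever $\alpha$ requests the switch. It contains $(0,0)$. To see that it is max-closed, take two of its pairs $(\alpha,\sigma)$ and $(\alpha',\sigma')$ with $\alpha\ge\alpha'$. If $\alpha$ requests the switch, then $\sigma=1$ and so $\max(\sigma,\sigma')=1$. Note that requests need not depend monotonically on $\alpha$.

*The gap.* A solution consists of an admissible pair for every cell, together with a set of switches that includes all the requested ones. In particular, solutions exist. Say that a row edge *agrees* if its two cells have the same first component, and that a column edge agrees if they have the same second component. On an edge that agrees, exactly $\ell$ switches are requested. On any other edge, at least $\ell+\ell/4$ are requested.

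If $a_1,\dots,a_k$ is a clique, give $x_{ij}$ the pair $(a_i,a_j)$. Every edge agrees, and the cost is $2k(k-1)\ell=B$.

Conversely, suppose that every edge agrees. Then row $i$ has a common first component $a_i$, and column $j$ has a common second component $a'_j$. The diagonal cells give $a_i=a'_i$, and the other cells show that $a_1,\dots,a_k$ is a clique. Thus, without a clique, every solution costs at least $B+\ell/4\ge(1+1/(8k^2))B$. □

We now define the self-improving reduction. Let $I$ and $J$ be two instances. To form $I\circ J$, take a fresh copy of $J$ for each switch $s$ of $I$, and identify its root with $s$. The root of $I\circ J$ is the root of $I$. Its switches are those of the copies of $J$. Gluing planar graphs at a single vertex preserves planarity, so $I\circ J$ is again an instance of Min-Switch. Put $I^1=I$ and $I^{d+1}=I\circ I^d$.

**Lemma 1.** *If $I$ has $m\ge2$ switches, then $I^d$ has $m^d$ switches, has size at most $|I|m^d$, and satisfies*
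$$\mathrm{opt}(I^d)=\mathrm{opt}(I)^d.$$

*Proof.* The instance $I^d$ consists of $1+m+\dots+m^{d-1}\le m^d$ copies of $I$, and its switches are those of the $m^{d-1}$ deepest copies. It remains to show that $\mathrm{opt}(I\circ J)=\mathrm{opt}(I)\,\mathrm{opt}(J)$.

A solution of $I\circ J$ restricts to a solution of $I$. Hence at least $\mathrm{opt}(I)$ copies of $J$ have root value 1, and each of them costs at least $\mathrm{opt}(J)$.

Conversely, take an optimal solution of $I$. Use an optimal solution of $J$ in each copy whose root has value 1, and set all variables of the other copies to 0. The latter is allowed because every relation contains $(0,0)$. □

## 4 The Hardness of Approximating Prototype Selection

The next lemma transfers the optimum of any instance of Min-Switch to a set of points.

**Lemma 2.** *From an instance $I$ of Min-Switch that has a solution, one can compute in polynomial time an integer $Z\ge 2$ and a learning sample $LS$ such that:*

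1. *$LS$ has a strongly consistent subset of size $Z(\mathrm{opt}(I)+1)$;*
2. *every weakly consistent subset of $LS$ has size at least $Z\,\mathrm{opt}(I)$.*

*The coordinates are integers of absolute value $|I|^{O(1)}$, and $|LS|$ is at least the size of the largest domain of $I$.*

*Proof.* Let $m$ be the number of switches and $M$ the largest value in a domain.

**Step 1: drawing the instance.** We build a planar graph of maximum degree 3 with a set of *states* at each vertex. A state assigns an integer, called a *height*, to each incident edge. Start from the graph of $I$, and modify it as follows.

- Subdivide each edge $xy$ by a vertex whose set of states is $R_{xy}$. The first coordinate is the height on the side of $x$.
- Attach to the root a leaf whose only state is 1.
- Attach to each switch a leaf whose only state is 0.
- Give each variable $x$ the constant states $(a,\dots,a)$, for $a\in D_x$. If its degree exceeds 3, replace it by a tree of degree-3 vertices with these constant states, respecting a planar embedding.

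Draw this graph using Theorem 1, and magnify the drawing so that its grid is $12\mathbb Z^2$. Every point of $4\mathbb Z^2$ on the drawing is a *node*. The drawn segments of length 4 between consecutive nodes are the *links*. Each drawn segment of the original grid thus consists of three links. The newly created nodes have degree 2, and receive the states $(a,a)$ for $0\le a\le M$. Let $Z$ be the number of nodes.

The leaves attached to the switches are the *outer* nodes, and their links are *cheap*. All other nodes are *inner*, and all other links are *expensive*. The inner nodes are connected by the expensive links, and the set of states of every node is max-closed. The construction also gives the following correspondence.

> (∗) The solutions of $I$ correspond to the choices of one state at each inner node such that both ends of every expensive link give it the same height. The value of a switch is then the height that its cheap link receives from its inner end.

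**Step 2: anchors.** Let $\pi_e=(0,1)$ for a horizontal link $e$, and $\pi_e=(1,0)$ for a vertical one. The *anchor* of $e$ is
$$t_e=(\text{midpoint of }e)+o_e\pi_e,$$
where the offset $o_e\in\{-1,0,1\}$ is chosen as follows.

At a node of degree 3, two links are collinear, and we call the third one the *stem*. Shift the anchors of the two collinear links by one unit toward the side of the stem. Give every cheap link offset 1. No two of these prescribed links meet at a node of degree 2, because the middle link of a grid segment is never prescribed.

Choose the remaining offsets one at a time, so that $o_e+o_{e'}\ne0$ whenever collinear links $e,e'$ meet at a node of degree 2. At each choice, at most two of the three values are forbidden.

We will use the following distances.

- Distinct nodes are at distance at least 4.
- An anchor is at distance between 2 and $\sqrt5$ from the ends of its link, and at distance at least $\sqrt{13}$ from every other node.
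- Anchors of distinct links are distinct integer points.
- The anchor of a cheap link is at distance at least 4 from every other anchor.

For the last item, the other two anchors of the same grid segment are at distance at least 4. Every other drawn grid segment is at distance at least 12 from the outer leaf, so its anchors are at distance at least $11-\sqrt5$ from the cheap anchor.

**Step 3: states as vectors.** Let $\lambda_e=2$ if $e$ is a stem, and $\lambda_e=1$ otherwise. For each node $u$ and each state $h$ of $u$, we choose a vector $v_{u,h}$ such that
$$\langle t_e-u,\;v_{u,h}\rangle=\lambda_eh_e\qquad\text{for every link }e\text{ at }u.\tag{1}$$

If $u$ has degree 1, take a suitable vector parallel to its link.

If $u$ has degree 3, then $h=(a,a,a)$. Take $a$ times the unit vector pointing from $u$ along the stem. The inner product in (1) is then $2a$ for the stem and $a$ for the other two links. Those two links are not stems, since nodes of degree 3 are never adjacent.

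If $u$ has degree 2, then (1) is a system of two linear equations. For collinear links, its determinant has absolute value $2|o_e+o_{e'}|\in\{2,4\}$. For perpendicular links, the absolute value is $4\pm o_eo_{e'}\in\{3,4,5\}$. The system is therefore solvable for any pair of heights.

In all cases the coordinates of $v_{u,h}$ are multiples of $1/60$, and $\|v_{u,h}\|\le K:=6M$. For degree 2 this follows from Cramer's rule.

**Step 4: the examples.** Put
$$\delta=\frac1{100KmZ},\qquad\varepsilon=\frac{\delta}{100K}.$$
A node $u=(u_1,u_2)$ is positive if $(u_1+u_2)/4$ is even, and negative otherwise. Every link has one end of each class. The *cluster* of $u$ consists of the points
$$u+\varepsilon v_{u,h},$$
one for each state $h$, all with the class of $u$. They are distinct by (1).

For a link $e$, let $\nu_e$ be the unit vector from its negative end to its positive end. Let $W_e=Z$ if $e$ is cheap, and $W_e=mZ$ if $e$ is expensive. The *chain* of $e$ consists of the points
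$$p_j=t_e+j\delta\,\pi_e+\sigma_j\frac{\lambda_e\varepsilon}{8}\,\nu_e,\qquad 0\le j<W_e.$$
Here the signs $\sigma_j\in\{-1,1\}$ alternate, and $p_j$ is positive exactly when $\sigma_j=1$. On a cheap link, choose $\sigma_0$ so that $p_0$ has the class of the outer end. On an expensive link, take $\sigma_0=1$. Every chain contains both classes.

The sample $LS$ is the union of the clusters and the chains. Each example lies within $1/(100K)$ of its node or anchor. The sample has polynomial size, and contains a point for every value of every variable. Multiplying all coordinates by $120/\varepsilon$ makes them integers of polynomial magnitude. We analyze the sample before this scaling.

**Claim A.** *A weakly consistent subset contains all of a chain or none of it.*

Otherwise some unselected $p_j$ has a selected neighbor $p_{j\pm1}$. That neighbor is at distance at most $\delta+\varepsilon/2<2\delta$. Every other example, apart from the two neighbors, is at distance at least $2\delta$ from $p_j$. So all nearest prototypes of $p_j$ are among its neighbors, which have the wrong class. This proves the claim.

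Given a set of prototypes, call a node *occupied* if its cluster contains one of them. For an occupied node $u$, let $\Delta_u(p)$ be the least squared distance from $p$ to a prototype in its cluster.

**Claim B.** *Let $e$ be a link whose positive end $u$ and negative end $w$ are both occupied. Let $a$ and $a'$ be the largest heights given to $e$ by the selected states at $u$ and at $w$, respectively. Then, for every point $p_j$ of the chain of $e$, the difference $\Delta_w(p_j)-\Delta_u(p_j)$ has the sign of the odd integer $\sigma_j+2(a-a')$.*

For a state $h$ of $u$, write $v=v_{u,h}$. Equation (1) gives
$$\|p_j-u-\varepsilon v\|^2=\|p_j-u\|^2-2\varepsilon\lambda_eh_e-2\varepsilon\langle p_j-t_e,v\rangle+\varepsilon^2\|v\|^2.$$
The last two terms have total absolute value at most $\varepsilon/50+\varepsilon^2K^2<\varepsilon/10$. Hence $\Delta_u(p_j)$ is within $\varepsilon/10$ of $\|p_j-u\|^2-2\varepsilon\lambda_ea$. The same holds at $w$ with $a'$ in place of $a$. Since $u-w=4\nu_e$, we also have
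$$\|p_j-w\|^2-\|p_j-u\|^2=2\left\langle p_j-\tfrac{u+w}2,\;u-w\right\rangle=\sigma_j\lambda_e\varepsilon.$$
Thus $\Delta_w(p_j)-\Delta_u(p_j)$ is within $\varepsilon/5$ of $\lambda_e\varepsilon\,(\sigma_j+2(a-a'))$, which proves the claim.

Now suppose that no prototype lies in an expensive chain, and that none lies in the chain of $e$. By Step 2, an occupied end of $e$ provides a prototype within distance 2.3 of every point of that chain. Every prototype outside the two end clusters is at distance more than 3.5. We obtain two facts.

- **(i)** If exactly one end of $e$ is occupied, the whole chain receives the class of that end, so some of its points are misclassified.
- **(ii)** If both ends are occupied, Claim B decides the classification. When $a=a'$, every point of the chain is classified correctly, with no tie between the classes. When $a\ne a'$, the whole chain receives a single class, so some of its points are misclassified.

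**Step 5: the upper bound.** Take an optimal solution of $I$. At each inner node, select the point of the state given by (∗). At each outer node, select the only point. Finally, select the cheap chains of the switches of value 1. This makes $Z+Z\,\mathrm{opt}(I)$ prototypes.

All nearest prototypes of a cluster point lie in its own cluster. A selected chain point is its own nearest prototype. For every unselected chain, the two ends of the link are occupied and give it equal heights, so (ii) applies. The subset is strongly consistent.

**Step 6: the lower bound.** Let $LS'$ be weakly consistent. If it meets an expensive chain, Claim A gives $|LS'|\ge mZ\ge Z\,\mathrm{opt}(I)$. We may therefore assume that it meets none.

We first show that if the chain of a cheap link $e$ is selected, then the inner end $u$ of $e$ is occupied. Suppose not, and let $q$ be a point of the cluster of $u$. No other cheap link ends at $u$, so by Step 2 all nearest prototypes of $q$ lie in the chain of $e$. Since $o_e=1$,
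$$\|t_e+j\delta\pi_e-u\|^2=4+(1+j\delta)^2.$$
This is 5 for $j=0$, and at least $5+2\delta$ for $j\ge1$. The vector $p_j-q$ differs from $t_e+j\delta\pi_e-u$ by a vector of length at most $\delta/50$. This changes the squared length by less than $\delta/10$. So $p_0$ is the unique nearest prototype of $q$. It has the class of the outer end, which is not the class of $q$, a contradiction.

Next, some inner node is occupied. The nonempty set $LS'$ meets an inner cluster, a cheap chain, or an outer cluster. The second case has just been treated. In the third case, either the adjacent cheap chain is selected, or (i) forces its inner end to be occupied.

Applying (i) along the expensive links now shows that every inner node is occupied. At each inner node, take the coordinatewise maximum of the selected states. It is again a state, because the set of states is max-closed. By (ii), these states agree on every expensive link. By (∗), they define a solution of $I$.

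Consider a switch of value 1 in this solution. Its cheap link receives height 1 from its inner end. If the chain were not selected, the outer end would be occupied by (i), and would give height 0, contradicting (ii). So the chain is selected. There are at least $\mathrm{opt}(I)$ such switches, and their chains have $Z$ points each. □

Putting the three steps together gives the main reduction.

**Theorem 3.** *There are a constant $C$ and a deterministic algorithm with the following properties. Given $(\Gamma,k)$, it computes in time $n^{O(1)}$ a positive integer $T$ and a learning sample of $N$ points in the plane, with $n\le N\le n^C$ and integer coordinates of absolute value at most $n^C$. Define $m$ and $\rho$ by*
$$m=32k(k-1)\lceil\log n\rceil,\qquad\log\rho=\frac{\log n}{8k^2\log m}-1.$$

- *If $\Gamma$ has a $k$-clique, some strongly consistent subset has size at most $T$.*
- *Otherwise, every weakly consistent subset has size at least $\rho T$.*

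*Proof.* Take the instance $I$ of Theorem 2, which has $m$ switches, and put $d=\lceil\log n/\log m\rceil$. Then $m^d\le nm$, so $I^d$ has size $n^{O(1)}$ by Lemma 1. The exponent does not depend on $k$. Apply Lemma 2 to $I^d$, and set $T=2ZB^d$. A diagonal cell has more than $n$ values, so $N\ge n$.

If $\Gamma$ has a $k$-clique, some strongly consistent subset has size at most $Z(B^d+1)\le T$. Otherwise, every weakly consistent subset has size at least
$$ZB^d\left(1+\frac1{8k^2}\right)^d\ \ge\ \frac T2\,2^{d/(8k^2)}\ \ge\ \rho T,$$
where we used $1+x\ge2^x$ for $0\le x\le1$. □

A polynomial-time algorithm whose ratio is smaller than $\rho$ therefore decides the instance of Clique in time $n^{O(1)}$. This yields our main result.

**Theorem 4.** *Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Unless FPT = W[1], Min-NN-PS is not approximable in polynomial time to within*
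$$N^{\frac{1}{g(N)\log\log N}}.$$

*Proof.* Suppose that such an algorithm exists. There is a computable function $n_0(k)$ such that, for all $n\ge n_0(k)$,
$$m\le\log^2n,\qquad\frac{\log n}{\log\log n}>32k^2,\qquad g(n)\ge32Ck^2.$$
For these $n$, the sample of Theorem 3 satisfies
$$\log\rho\ \ge\ \frac{\log n}{16k^2\log\log n}-1\ >\ \frac{\log n}{32k^2\log\log n}\ \ge\ \frac{C\log n}{g(n)\log\log n}\ \ge\ \frac{\log N}{g(N)\log\log N}.$$
So the algorithm returns fewer than $\rho T$ prototypes exactly when $\Gamma$ has a $k$-clique. For $n<n_0(k)$, exhaustive search takes time bounded by a computable function of $k$. Hence Clique is solvable in time $f(k)+n^{O(1)}$ with $f$ computable, and FPT = W[1]. □

Letting $k$ grow with the input gives a consequence for satisfiability.

**Theorem 5.** *Let $0<\alpha<1$ and $2/(3-\alpha)<\beta<1$. Unless 3-SAT on formulas with $\mu$ clauses is solvable in time $2^{O(\mu^\beta)}$, Min-NN-PS is not approximable in polynomial time to within $2^{\log^\alpha N}$.*

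*Proof.* Split the clauses into $k=\lceil\mu^{1-\beta}\rceil$ groups of at most $\lceil\mu/k\rceil$ clauses. For each group, create one vertex for every assignment to its variables that satisfies its clauses. Join two vertices if they come from different groups and agree on their common variables. Add isolated vertices until $n=k\,8^{\lceil\mu/k\rceil}$. The graph has a $k$-clique exactly when the formula is satisfiable. If it has no edge we reject, and otherwise we apply Theorem 3.

Here $\log n=\Theta(\mu^\beta)$ and $\log m=O(\log\mu)$. Therefore
$$\log\rho=\Omega\!\left(\frac{\mu^{3\beta-2}}{\log\mu}\right),\qquad\log^\alpha N=O(\mu^{\alpha\beta}).$$
Since $3\beta-2>\alpha\beta$, the ratio $2^{\log^\alpha N}$ is smaller than $\rho$ for large $\mu$. An algorithm with this ratio decides the formula in time $n^{O(1)}=2^{O(\mu^\beta)}$. □

The Satisfiability Hypothesis (see [MIT26]) excludes such running times for every $\beta<1$. It therefore excludes the ratio $2^{\log^{1-\epsilon}N}$ for every $\epsilon>0$. The Exponential Time Hypothesis is not used.

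We have not shown hardness within $N^c$ for a fixed $c>0$, nor hardness of approximation from P ≠ NP alone. The factor $\log\log N$ has a specific source in our method. Max-closed constraints can be decided in polynomial time [JC95], so Min-Switch is solvable in time $2^m|I|^{O(1)}$. A hard starting instance must thus have more than logarithmically many switches, and each round of amplification multiplies the size by that number. Whether a polynomial-time algorithm in the plane can achieve ratio $N^c$ for some $c<1$ remains open.
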